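# Compact formulations for continuous knapsack sets with a fixed number of rows and integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer sets in which $n$ integer variables and arbitrarily many bounded continuous variables are linked by $r$ linear constraints. We show that, for fixed $n$ and $r$, the convex hull has an exact extended formulation that can be constructed in polynomial time. The data are arbitrary rationals encoded in binary. No divisibility is assumed, and neither the coefficients nor the ranges of the integer variables need be small. In particular, the continuous $\ge$- and $\le$-knapsack sets have compact formulations for any fixed number of capacities. The bounds on the continuous variables may be replaced by polytopes, provided that the images of their vertices in the linking constraints lie in given lists. This covers splittable multicommodity network design on an arbitrary network with a fixed number of capacitated arcs and facility types. The formulations are assembled by unions and intersections from 0-1 knapsack equations with divisible coefficients. The degree of the polynomial depends on $n$ and $r$.

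**Keywords:** continuous knapsack set, extended formulation, mixed-integer hull, divisible capacities, network design.

**Mathematics Subject Classification:** 90C11, 90C57

## 1 Introduction

Consider $n$ facility types with capacities $c_1,\dots,c_n$, items $i\in M=\{1,\dots,m\}$ with sizes $a_i$, and a right-hand side $b$, all positive and rational. The associated continuous knapsack sets are

$$\mathcal Y_\ge=\Big\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}_+ : cy+\sum_{i=0}^m x_i\ge b,\ x_i\le a_i,\ i\in M\Big\},$$

$$\mathcal Y_\le=\Big\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}_+ : cy\le b+\sum_{i=0}^m x_i,\ x_i\le a_i,\ i\in M\Big\}.$$

They model a single capacity constraint shared by many commodities. To allow several such constraints, and side constraints on each commodity, we consider the set

$$\mathcal X=\Big\{(y,x^1,\dots,x^m): y\in\mathbb Z^n,\ x^i\in P_i\ (i\in M),\ \Big(y,\sum_{i\in M}A_ix^i\Big)\in Q\Big\}.\tag{1}$$

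Here the $P_i$ and $Q\subseteq\mathbb R^{n+r}$ are polytopes given by rational inequalities, and each $A_i$ is a rational matrix with $r$ rows. We assume that the input includes, for each $i$, a finite list $V_i\subseteq\mathbb Q^r$ that contains $A_iu$ for every vertex $u$ of $P_i$. If $P_i$ is an interval, a list of two points suffices.

An *extended formulation* of a polyhedron is a linear system whose solution set is mapped onto the polyhedron by a linear map. We call it *compact* if it can be computed in time polynomial in the binary encoding length of the data.

Our main result, Theorem 5.2, is that **$\mathrm{conv}(\mathcal X)$ has a compact extended formulation whenever $n$ and $r$ are fixed.** It follows that the convex hull of each of the following sets has one.

- The set $\{(y,x)\in\mathbb Z^n\times\mathbb R^m: Cy+Ax\le b,\ l\le x\le u\}$, when $n$ and the rank of $A$ are fixed. This includes $\mathcal Y_\ge$ and $\mathcal Y_\le$ for fixed $n$ and arbitrary capacities.
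- The same set with any number of bounded integer variables, when the number of distinct columns of $C$ and the rank of $A$ are fixed.
- The splittable multicommodity network design set of an arbitrary network, when the numbers of capacitated arcs and facility types are fixed.

Earlier convex hull results for continuous knapsack sets rely on special capacities or on $n\le2$. Magnanti et al. [15] treat $n=1$. Wolsey and Yaman [22] treat divisible capacities and any $n$. They express the hull through $2^m$ sets with one continuous variable, and optimize a given objective by linear programs of polynomial size that depend on that objective. Chen and Dai [9] give combinatorial separation algorithms for this case.

Wolsey and Yaman ask what happens for other capacities. Dash et al. [11], using results of Agra and Constantino [1], show that the same decomposition holds for $n=2$. They also show that it fails for $n=3$, where the continuous variables can have different nonzero coefficients in one facet. We are not aware of an earlier compact formulation even for $n=2$ with arbitrary capacities. For related sets in network design, see Atamtürk and Günlük [2].

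For fixed $n$, Lenstra's algorithm [14] optimizes over $\mathcal X$ in polynomial time. This does not settle our question, since polynomial-time optimization need not give a compact formulation (Rothvoss [20]). When the *total* number of variables is fixed, the hull has polynomially many vertices (Cook et al. [10], Hildebrand et al. [12]). With many continuous variables, one integer variable can already create exponentially many vertices and facets [12].

Cevallos et al. [8] approximate any mixed-integer hull with $n$ integer variables to relative distance $\delta$, at the cost of a factor $(1+n/\delta)^{O(n)}$ in size. The dependence on $1/\delta$ prevents this from giving an exact compact formulation. Bhardwaj and Narayanan [7] give compact formulations for split closures of corner relaxations with two integer variables.

As in [8, 14], we branch on flat lattice directions. The difficulty is that such a direction can take exponentially many values on the feasible set. It takes few values only on a face that depends on the inequality to be proved. We alter the direction so that it takes few values everywhere and is still correct on each such face. The error made outside the face is controlled by a relaxation in which very large coefficients of valid inequalities can be truncated.

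That relaxation comes from splitting coefficients into powers of two, which produces a divisible knapsack set. Binary splitting with carries was applied to threshold functions by Beimel and Weinreb [6], whose circuits Bazzi et al. [5] used to approximate knapsack cover inequalities.

Section 2 introduces a normal form and truncated inequalities. Section 3 treats sets defined by equations alone, and Section 4 adds the integer variables. In Section 5 we obtain the exact convex hull and its applications. Section 6 contains final remarks.

## 2 Products of simplices and truncated inequalities

Let $O$ be a set of $s$ *options*, partitioned into nonempty *blocks* $O_1,\dots,O_m$, and let

$$\Pi=\Big\{x\in\mathbb R^O_+:\sum_{o\in O_i}x_o=1,\ i\in M\Big\}.$$

The indicator vector $\mathbf 1_{O_1}$ represents the constant function $1$ on $\Pi$. Hence every affine function on $\Pi$ can be written as $hx$ with $h\in\mathbb R^O$.

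For rational matrices $E$ with $r$ rows and $G$ with $n$ rows, define

$$P(E)=\{x\in\Pi: Ex=0\},\qquad X(E,G)=\{x\in P(E): Gx\in\mathbb Z^n\}.$$

We write $E_o$ and $G_o$ for the columns. We denote the encoding length of the system by $L$, where $L\ge s$.

For $h\in\mathbb R^O$, let

$$\kappa(h)=\min_{x\in\Pi}hx=\sum_{i\in M}\min_{o\in O_i}h_o,\qquad \bar h_o=h_o-\min_{o'\in O_i}h_{o'}\quad(o\in O_i).$$

Then $hx=\kappa(h)+\bar hx$ on $\Pi$. The *truncation* of $h$ at level $\tau\ge0$ is the affine function

$$T_\tau h(x)=\kappa(h)+\sum_{o\in O}\min\{\bar h_o,\tau\}\,x_o .$$

**Observation 2.1.** *For $x\in\Pi$, the value $T_\tau h(x)$ is nondecreasing in $\tau$, and $\kappa(h)=T_0h(x)\le T_\tau h(x)\le hx$.*

If a 0-1 point satisfies $hx\ge0$, it also satisfies $T_\tau h(x)\ge0$ whenever $\tau\ge-\kappa(h)$. We will build a compact relaxation of the 0-1 points of $X(E,G)$ that satisfies all such truncations of valid inequalities, once $\tau$ is increased by a polynomial factor.

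When $P(E)\neq\emptyset$, linear programming duality gives

$$\min_{x\in P(E)}hx=\max_{\lambda\in\mathbb R^r}\kappa(h-\lambda E).\tag{2}$$

We also use the following known results.

**Theorem 2.1.**

*i) (Balas [4]) From extended formulations of finitely many polytopes, one can compute in polynomial time an extended formulation of the convex hull of their union.*

*ii) (Flatness theorem, see [13]) For each $n\ge1$ there is an integer $w\ge1$ with the following property. If $S\subseteq\mathbb R^n$ is nonempty, compact and convex and contains no integer point, then some $\pi\in\mathbb Z^n\setminus\{0\}$ satisfies $|\pi(u-u')|\le w$ for all $u,u'\in S$.*

*iii) (Lenstra [14]) A feasible rational mixed-integer linear program with finite value and a fixed number of variables has an optimal solution, and one can be found in polynomial time.*

Part ii) is usually stated for full-dimensional sets. The general case follows by taking a small neighborhood of $S$.

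## 3 The divisible knapsack relaxation

### 3.1 One equation

Consider an equation $ax=0$ with $a\in\mathbb Q^O$, scaled by a positive factor so that $a$ is integral. Number the options of block $i$ as $(i,0),\dots,(i,k_i)$ in nondecreasing order of $a$. For $1\le t\le k_i$, define

$$g_{it}=a_{(i,t)}-a_{(i,t-1)},\qquad z_{it}(x)=\sum_{t'\ge t}x_{(i,t')} .$$

Then $ax=\kappa(a)+\sum_{i,t}g_{it}z_{it}(x)$ on $\Pi$.

Write each gap $g_{it}$ as a sum of distinct powers of two, and call the terms of these sums *digits*. Let $J$ be the set of all digits. For a digit $e$ of $g_{it}$, let $c_e$ be its value and put $z_e=z_{it}$. Define

$$Z=\Big\{\xi\in\{0,1\}^J:\sum_{e\in J}c_e\xi_e=-\kappa(a)\Big\},\qquad K(a)=\{x\in\Pi:(z_e(x))_{e\in J}\in\mathrm{conv}(Z)\}.$$

The set $Z$ is a knapsack set with divisible coefficients, of the kind studied by Pochet and Weismantel [17].

**Lemma 3.1.** *The polytope $K(a)$ contains every 0-1 point of $\Pi$ with $ax=0$, and it has a compact extended formulation.*

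*Proof.* For such a point, $(z_e(x))_{e\in J}\in Z$. This proves the first claim.

For the second, order the digits so that $c_1\le c_2\le\cdots$. Let $\xi\in Z$ and $\ell<|J|$. The partial sum $\sum_{e\le\ell}c_e\xi_e$ lies in $[0,\ell c_{\ell+1}]$ and is congruent to $-\kappa(a)$ modulo $c_{\ell+1}$. It therefore belongs to a known set of at most $\ell+1$ values.

Form the layered network whose nodes are these partial sums and whose arcs choose the next $\xi_e$. Its paths from the initial value $0$ to the final value $-\kappa(a)$ correspond to the points of $Z$. The unit flow polytope of this acyclic network is integral, so it is an extended formulation of $\mathrm{conv}(Z)$. $\square$

Adding a multiple of the equation to an inequality changes its truncations. The next result compares them on $K(a)$.

**Proposition 3.2.** *Let $h\in\mathbb R^O$ and $h'=h-\lambda a$ with $\lambda\ge0$. Let $\Delta,\tau'\ge0$, and suppose that*

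$$\kappa(h')-\kappa(h)\le\Delta\qquad\text{and}\qquad \tau\ge(1+m|J|)(\tau'+\Delta).$$

*Then $T_\tau h(x)\ge T_{\tau'}h'(x)$ for all $x\in K(a)$.*

*Proof.* Put $\rho=\kappa(h')-\kappa(h)$ and $\gamma_o=\bar h_o-\bar h'_o$. On $\Pi$ we have $\gamma x=\lambda ax+\rho$.

Along block $i$, the numbers $\gamma_{(i,t)}$ increase by $\lambda g_{it}$. Since $\gamma_o\le0$ at an option with $\bar h_o=0$, it follows that $\gamma_{(i,0)}\le0$. Evaluating $\gamma x$ at the first option of every block gives $\sum_i\gamma_{(i,0)}=\lambda\kappa(a)+\rho$. Thus

$$\sum_i\gamma_{(i,0)}+\sum_e\lambda c_e\xi_e=\rho\qquad\text{for all }\xi\in Z.\tag{3}$$

Let $\hat\gamma_o=\max\{\gamma_o,-\tau'\}$, so that $-\tau'\le\hat\gamma_{(i,0)}\le0$. The increments of $\hat\gamma$ have the form $\theta_{it}\lambda g_{it}$ with $0\le\theta_{it}\le1$. For a digit $e$ of $g_{it}$, put $\omega_e=\theta_{it}\lambda c_e$.

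The difference between $\sum_i\hat\gamma_{(i,0)}+\sum_e\omega_e\xi_e$ and the left side of (3) is nonincreasing in each $\xi_e$. At the all-ones vector it equals $\sum_i(\hat\gamma_{(i,k_i)}-\gamma_{(i,k_i)})\ge0$. Therefore

$$\sum_i\hat\gamma_{(i,0)}+\sum_e\omega_e\xi_e\ge\rho\qquad\text{for all }\xi\in Z.$$

Put $H=m\tau'+\Delta$. We claim that also

$$\sum_i\hat\gamma_{(i,0)}+\sum_e\min\{\omega_e,H\}\,\xi_e\ge\rho\qquad\text{for all }\xi\in Z.\tag{4}$$

If $\xi_e=1$ for some $e$ with $\omega_e>H$, the left side is at least $H-m\tau'=\Delta\ge\rho$. Otherwise it is unchanged. This proves (4).

Substituting $\xi_e=z_e(x)$ in (4) gives $qx\ge\rho$ on $K(a)$, where

$$q_{(i,t)}=\hat\gamma_{(i,0)}+\sum_{t'\le t}\ \sum_{e\text{ a digit of }g_{it'}}\min\{\omega_e,H\}\ \le\ \min\{\hat\gamma_{(i,t)},\,|J|H\}.$$

Now let $R_o=\min\{\bar h_o,\tau\}-\min\{\bar h'_o,\tau'\}$. If $\bar h_o\le\tau$, then $R_o\ge\max\{\gamma_o,-\tau'\}=\hat\gamma_o$. If $\bar h_o>\tau$, then $R_o\ge\tau-\tau'\ge|J|H$. In both cases $R_o\ge q_o$. Hence, for $x\in K(a)$,

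$$T_\tau h(x)-T_{\tau'}h'(x)=Rx-\rho\ge qx-\rho\ge0.\qquad\square$$

**Example 3.1.** View each of $u_1,\dots,u_5\in[0,1]$ as a block with two options, and consider

$$64u_1+61u_2+u_3+u_4+u_5=64.$$

This equation and the bounds imply $64u_1+u_3+u_4+u_5\ge3$. The digits are $64$ for $u_1$, the values $32,16,8,4,1$ for $u_2$, and $1$ for each remaining variable. A point of $Z$ uses either the digit $64$ or all the other digits. So $K(a)$ satisfies the truncation $3u_1+u_3+u_4+u_5\ge3$, which cuts off the solution $(3/64,1,0,0,0)$.

### 3.2 Several equations

A fixed number of equations can be handled through polynomially many aggregations. We use a conformal decomposition of the multipliers, in the sense of Rockafellar [19].

Consider the unit vectors of $\mathbb R^r$ together with the differences $E_o-E_{o'}$ of columns in a common block. For every choice of $r-1$ linearly independent vectors among these, compute a nonzero rational vector $g$ orthogonal to all of them. Let $\mathcal G$ consist of the resulting vectors $g$ and $-g$, and put

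$$K(E)=\bigcap_{g\in\mathcal G}K(gE).$$

For $r=0$, put $K(E)=\Pi$. For fixed $r$, Lemma 3.1 shows that $K(E)$ has a compact extended formulation and contains all 0-1 points of $P(E)$.

**Lemma 3.3.** *Suppose that each block can be ordered so that both $p\in\mathbb R^O$ and $q\in\mathbb R^O$ are nondecreasing along it. Then, for every $h$,*

$$\kappa(h-p-q)-\kappa(h-p)\le\kappa(h-q)-\kappa(h).$$

*Proof.* It suffices to treat one block. Let $o$ minimize $h-p$ and let $o'$ minimize $h-q$. By symmetry between $p$ and $q$, assume that $o$ does not precede $o'$. Then $q_o\ge q_{o'}$, so

$$(h-p)_o+(h-q)_{o'}\ge(h-p-q)_o+h_{o'}\ge\kappa(h-p-q)+\kappa(h).\qquad\square$$

**Proposition 3.4.** *For fixed $r$ there is a polynomial $\beta=\beta_r(L)\ge1$ with the following property. Suppose that $P(E)\ne\emptyset$ and $h'=h-\lambda E$ with $\lambda\in\mathbb R^r$. If*

$$\Delta\ge\min_{x\in P(E)}hx-\kappa(h),\qquad\tau'\ge0,\qquad\tau\ge\beta(\tau'+\Delta),$$

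*then $T_\tau h\ge T_{\tau'}h'$ on $K(E)$.*

*Proof.* For $r=0$, take $\beta=1$ and use Observation 2.1. Suppose that $r\ge1$.

Order each block so that $\lambda E$ is nondecreasing, and choose a closed orthant containing $\lambda$. The vectors $\mu$ in this orthant for which $\mu E$ is nondecreasing along every block form a pointed cone containing $\lambda$. Each extreme ray of this cone is generated by a member of $\mathcal G$.

By Carathéodory's theorem, $\lambda E=p_1+\dots+p_r$, where each $p_k$ is a nonnegative multiple of some $gE$ with $g\in\mathcal G$ and is nondecreasing along every block. Put $h_k=h-p_1-\dots-p_k$. By Lemma 3.3 and (2),

$$\kappa(h_k)-\kappa(h_{k-1})\le\kappa(h-p_k)-\kappa(h)\le\min_{x\in P(E)}hx-\kappa(h)\le\Delta .$$

Let $\beta_0$ be a polynomial upper bound on the numbers $1+m|J|$ for the equations $gEx=0$, $g\in\mathcal G$. Set $\tau_r=\tau'$ and $\tau_{k-1}=\beta_0(\tau_k+\Delta)$. Proposition 3.2 gives $T_{\tau_{k-1}}h_{k-1}\ge T_{\tau_k}h_k$ on $K(E)$ for $k=1,\dots,r$.

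Since $\tau_0\le(2\beta_0)^r(\tau'+\Delta)$, we may take $\beta=(2\beta_0)^r$. $\square$

**Corollary 3.5.** *Suppose that $P(E)\neq\emptyset$ and that $hx\ge0$ is valid for $P(E)$. If $\tau\ge0$ and $\tau\ge-\beta\kappa(h)$, then $T_\tau h\ge0$ on $K(E)$.*

*Proof.* By Observation 2.1, we may assume that $\Delta=-\kappa(h)>0$. The minimum of $\bar hx$ over $P(E)$ is at least $\Delta$. Choose $\theta\in(0,1]$ so that $f=\theta\bar h-\Delta\mathbf 1_{O_1}$ has minimum $0$ over $P(E)$. Then $\kappa(f)=-\Delta$ and $T_\tau h\ge T_\tau f$ on $\Pi$.

By (2), some $f'=f-\lambda E$ has $\kappa(f')=0$. Proposition 3.4 with $\tau'=0$ gives $T_\tau f\ge T_0f'=0$ on $K(E)$. $\square$

## 4 Sets with integer variables

We now extend Corollary 3.5 to the inequalities that are valid for $X(E,G)$.

**Theorem 4.1.** *For fixed $r,n\ge0$ there are a nondecreasing polynomial $C_{r,n}(L)\ge1$ and a polynomial-time algorithm with the following property. Given $(E,G)$, the algorithm computes an extended formulation of a polytope $K\subseteq\Pi$ such that:*

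*i) $K$ contains every 0-1 point of $X(E,G)$;*

*ii) if $hx\ge0$ is valid for $X(E,G)$, $\tau\ge0$ and $\tau\ge-C_{r,n}(L)\kappa(h)$, then $T_\tau h\ge0$ on $K$.*

The proof is by induction on $n$, for all $r$ simultaneously. If $P(E)=\emptyset$, take $K=\emptyset$. If $n=0$, take $K=K(E)$ and apply Corollary 3.5.

For the rest of this section, suppose that $n\ge1$ and $P=P(E)\neq\emptyset$. Write $X=X(E,G)$ and $d=n+r$, and let $w$ be the constant of Theorem 2.1 ii).

### 4.1 Construction of the relaxation

*Step 1: directions.* Let

$$\mathcal D=\{(G_o-G_{o'},\,E_o-E_{o'}): o,o'\text{ in a common block}\}\subseteq\mathbb Q^d .$$

For each $B\subseteq\mathcal D$ with $|B|\le d$, compute a pair $(\pi,\lambda)\in(\mathbb Z^n\setminus\{0\})\times\mathbb Q^r$ minimizing $\max_{u\in B}|(\pi,\lambda)u|$, where an empty maximum is $0$. By symmetry, this amounts to $n$ mixed-integer programs with a fixed number of variables, one for each condition $\pi_k\ge1$. So Theorem 2.1 iii) applies.

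After dividing $(\pi,\lambda)$ by the greatest common divisor of the entries of $\pi$, we may assume that $\pi$ is primitive. Extend $\pi$ in polynomial time to a unimodular matrix, and let $U$ consist of the other $n-1$ rows. Put $a=\pi G+\lambda E$ and $G'=UG$. As $ax=\pi Gx$ on $P$,

$$X=\{x\in P: ax\in\mathbb Z,\ G'x\in\mathbb Z^{n-1}\}.\tag{5}$$

The objects $a$ and $G'$, and those defined in the next two steps, depend on $B$.

*Step 2: shrinking the large gaps.* Let $\Theta\ge1$ be an integer, to be fixed below. Order each block by $a$, and define $\tilde a\in\mathbb Q^O$ blockwise as follows.

- The first entry of $\tilde a$ is the fractional part of the first entry of $a$.
- A gap of $a$ between consecutive options is kept if it is at most $\Theta$.
- A larger gap is replaced by its fractional part.

**Observation 4.1.**

*a) The vector $a-\tilde a$ is integral.*

*b) $0\le\tilde ax\le s\Theta$ for all $x\in\Pi$.*

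*c) If $o,o'$ lie in one block and $|a_o-a_{o'}|\le\Theta$, then $a_o-\tilde a_o=a_{o'}-\tilde a_{o'}$.*

Part c) holds because no gap between $o$ and $o'$ is changed.

*Step 3: branching.* For each integer $j$ with $0\le j\le\max_{x\in\Pi}\tilde ax$, define

$$X_j=\{x\in P:\tilde ax=j,\ G'x\in\mathbb Z^{n-1}\}.$$

This set is in our normal form, with $r+1$ equations and $n-1$ integrality conditions.

The entries of $\tilde a$ have the same denominators as those of $a$, and they lie between $0$ and $1+\max_oa_o-\min_oa_o$. Consequently the encoding lengths of all the systems $X_j$ are bounded by a polynomial $L'$ in $L$ that *does not depend on $\Theta$*. We can therefore set, without circularity,

$$C'=\lceil C_{r+1,n-1}(L')\rceil,\qquad\Theta=4dw(1+C').$$

Let $K_j$ be the polytope obtained for $X_j$ by induction, and define

$$K^B=\mathrm{conv}\Big(\bigcup_jK_j\Big),\qquad K=K(E)\cap\bigcap_BK^B .$$

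There are at most $(s^2+1)^d$ sets $B$, and at most $s\Theta+1$ values of $j$ for each. Both numbers are polynomial in $L$. By Theorem 2.1 i), an extended formulation of $K$ can be computed in polynomial time.

Let $x$ be a 0-1 point of $X$. By (5) and Observation 4.1 a), the number $\tilde ax$ is an integer. So, for each $B$, the point $x$ lies in some $X_j$ and hence in $K_j$. It also lies in $K(E)$. This proves part i) of Theorem 4.1.

### 4.2 Validity of the truncated inequalities

The following lemma supplies a direction on which the inexpensive options of each block are close together.

**Lemma 4.2.** *Suppose that $hx\ge0$ is valid for $X$ and that $\min_{x\in P}hx=-\delta<0$. Then there are $h'=h-\mu E$ and $a^*=\pi^*G+\lambda^*E$, with $\mu,\lambda^*\in\mathbb R^r$ and $\pi^*\in\mathbb Z^n\setminus\{0\}$, such that:*

*i) $-2\delta\le\kappa(h')\le-\delta$;*

*ii) if $v_i\in O_i$ satisfies $\bar h'_{v_i}=0$ for each $i$, then*

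$$|a^*_o-a^*_{v_i}|\le4w+\frac{2w}{\delta}\,\bar h'_o\qquad\text{for all }i\in M,\ o\in O_i .$$

*Proof.* Let $x^*$ minimize $hx$ over $P$. The set $\{Gx:x\in P,\ hx\le-\delta/2\}$ is nonempty, compact and convex. It contains no integer point, because $hx\ge0$ on $X$. Let $\pi^*$ be given by Theorem 2.1 ii), and put $k_0=\pi^*Gx^*$.

For $x\in P$, let $t=\delta/(2(hx+2\delta))\in(0,1/2]$. The point $x^*+t(x-x^*)$ lies in $P$, and its $h$-value is at most $-\delta/2$. Therefore

$$|\pi^*Gx-k_0|\le\frac wt=\frac{2w}{\delta}(hx+2\delta)\qquad\text{for all }x\in P.$$

Apply (2) to each of these two linear inequalities. We obtain $\lambda^+,\lambda^-\in\mathbb R^r$ such that

$$\frac{2w}{\delta}(hx+2\delta)\pm(\pi^*Gx-k_0)+\lambda^\pm Ex\ge0\qquad\text{for all }x\in\Pi .$$

Define

$$h'=h+\frac{\delta}{4w}(\lambda^++\lambda^-)E,\qquad a^*=\pi^*G+\tfrac12(\lambda^+-\lambda^-)E .$$

The two inequalities become

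$$|a^*x-k_0|\le\frac{2w}{\delta}(h'x+2\delta)\qquad\text{for all }x\in\Pi.\tag{6}$$

In particular $\kappa(h')\ge-2\delta$. Also $\kappa(h')\le h'x^*=-\delta$. This proves i).

Let $v$ be the 0-1 point that selects the options $v_i$. Let $v'$ be obtained from it by selecting $o$ instead of $v_i$. Then $h'v\le-\delta$ and $h'v'\le-\delta+\bar h'_o$. Applying (6) to $v$ and $v'$ and using the triangle inequality gives ii). $\square$

*Proof of Theorem 4.1 ii).* Let $\beta$ be as in Proposition 3.4. Take for $C_{r,n}$ a nondecreasing polynomial with $C_{r,n}(L)\ge\beta(2C'+1)$.

Let $h$ and $\tau$ satisfy the assumptions. If $hx\ge0$ is valid for $P$, Corollary 3.5 applies, since $K\subseteq K(E)$. Otherwise, write

$$\min_{x\in P}hx=-\delta,\qquad\kappa(h)=-\Delta,\qquad0<\delta\le\Delta .$$

Take $h'$, $a^*$ and the options $v_i$ from Lemma 4.2, and put $\tau'=2C'\delta$. Call an option $o$ *cheap* if $\bar h'_o<\tau'$. Each $v_i$ is cheap. Let

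$$F=\{x\in\Pi:x_o=0\text{ for all options }o\text{ that are not cheap}\}.$$

*Choice of $B$.* Let $\mathcal C\subseteq\mathcal D$ consist of the vectors $(G_o-G_{v_i},E_o-E_{v_i})$, where $i\in M$ and $o\in O_i$ is cheap. By Lemma 4.2 ii),

$$|(\pi^*,\lambda^*)u|\le4w(1+C')=\Theta/d\qquad\text{for all }u\in\mathcal C .$$

Among the bases of the linear span of $\mathcal C$ that are contained in $\mathcal C$, choose one, $B$, whose parallelepiped has maximum volume. If the span is $\{0\}$, take $B=\emptyset$. By Cramer's rule, each $u\in\mathcal C$ is a combination of the vectors of $B$ with coefficients in $[-1,1]$.

The pair $(\pi,\lambda)$ computed for $B$ in Step 1 is optimal, so it satisfies $|(\pi,\lambda)u|\le\Theta/d$ for $u\in B$. Hence the corresponding vector $a$ satisfies

$$|a_o-a_{v_i}|\le\Theta\qquad\text{for every cheap }o\in O_i .$$

By Observation 4.1 a) and c), the function $(a-\tilde a)x$ is an integer constant on $F$. It follows from (5) that

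$$X_j\cap F\subseteq X\qquad\text{for every }j.\tag{7}$$

*Use of the induction hypothesis.* Fix $j$. Since $h'x=hx$ on $P$, (7) shows that $h'x\ge0$ on $X_j\cap F$.

The set $X_j$ is a finite union of polytopes. Each vertex of one of these polytopes either lies in $F$, or has a positive coordinate at an option that is not cheap. Thus adding a sufficiently large constant to all entries of $h'$ that are not cheap gives a vector $h''$ for which $h''x\ge0$ is valid for $X_j$.

The size of that constant does not matter, because

$$\kappa(h'')=\kappa(h')\ge-2\delta\qquad\text{and}\qquad T_{\tau'}h''=T_{\tau'}h' .$$

As $\tau'\ge-C'\kappa(h'')$, the induction hypothesis gives $T_{\tau'}h'\ge0$ on $K_j$. This holds for every $j$, so $T_{\tau'}h'\ge0$ on $K^B$.

*Return to $h$.* We have

$$\min_{x\in P}hx-\kappa(h)\le\Delta\qquad\text{and}\qquad\tau\ge\beta(2C'+1)\Delta\ge\beta(\tau'+\Delta).$$

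Proposition 3.4 gives $T_\tau h\ge T_{\tau'}h'$ on $K(E)$. Since $K\subseteq K(E)\cap K^B$, we conclude that $T_\tau h\ge0$ on $K$. $\square$

## 5 The convex hull

### 5.1 Products of simplices

By Observation 2.1, the polytope $K$ of Theorem 4.1 satisfies every inequality that is valid for $X(E,G)$. Therefore

$$X(E,G)\cap\{0,1\}^O\ \subseteq\ K\ \subseteq\ \mathrm{conv}(X(E,G)).\tag{8}$$

To capture the fractional vertices as well, we divide each block into weighted copies.

**Theorem 5.1.** *For fixed $n$ and $r$, the polytope $\mathrm{conv}(X(E,G))$ has a compact extended formulation.*

*Proof.* Write $X=X(E,G)$, and let $\mathcal D$ be the set of column differences defined in Section 4.1. Let $q$ be a common denominator of the entries of $E$ and $G$. Let $D$ be the product of the absolute values of all nonzero minors of the matrix with columns $qu$, $u\in\mathcal D$, where an empty product is $1$. This matrix has a fixed number of rows, so $D$ can be computed in polynomial time.

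We claim that $Dx$ is integral for every vertex $x$ of $\mathrm{conv}(X)$. Such a point is a vertex of $\{x'\in P(E):Gx'=k\}$ for some $k\in\mathbb Z^n$. In each block, choose an option $v_i$ with $x_{v_i}>0$.

Consider the other options $o\in O_i$, $i\in M$, with $x_o>0$. Their vectors $q(G_o-G_{v_i},E_o-E_{v_i})$ are linearly independent, as otherwise $x$ could be perturbed in two opposite directions. The combination of these vectors with coefficients $x_o$ is integral. By Cramer's rule, $Dx_o$ is an integer for these options, and hence also for the $v_i$. This proves the claim.

Starting with $D_0=D$, define

$$\sigma_p=\lceil D_{p-1}/s\rceil,\qquad D_p=D_{p-1}-\sigma_p,$$

and stop at the first index $\ell$ with $D_\ell=0$. Since $D_p\le(1-1/s)D_{p-1}$, we have $\ell\le1+s\ln D$.

Any nonnegative integer vector with at most $s$ coordinates and sum $D$ can be written as $\sum_{p=1}^\ell\sigma_pe_{o_p}$, where the $e_{o_p}$ are unit vectors. Indeed, at step $p$ one subtracts $\sigma_p$ from a largest remaining coordinate, which is at least $\lceil D_{p-1}/s\rceil$.

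Let $\hat\Pi$ be the product of simplices with $\ell$ copies of each block, and define $\Phi:\hat\Pi\to\Pi$ by

$$\Phi(\hat x)_o=\sum_{p=1}^\ell\frac{\sigma_p}{D}\,\hat x_{o,p}.$$

The set $\hat X=\{\hat x\in\hat\Pi:\Phi(\hat x)\in X\}$ is in normal form with the same $n$ and $r$, and its encoding length is polynomial in $L$. By the claim and the preceding paragraph, every vertex of $\mathrm{conv}(X)$ is the image of a 0-1 point of $\hat X$.

Let $\hat K$ be the polytope of Theorem 4.1 for $\hat X$. By (8),

$$\mathrm{conv}(X)\subseteq\Phi(\hat K)\subseteq\Phi(\mathrm{conv}(\hat X))\subseteq\mathrm{conv}(X).$$

Thus the formulation of $\hat K$ is an extended formulation of $\mathrm{conv}(X)$. $\square$

### 5.2 The general set

**Theorem 5.2.** *Let $n$ and $r$ be fixed. Given the polytopes $P_i$ and $Q$, the matrices $A_i$ and the lists $V_i$, one can compute in polynomial time an extended formulation of the convex hull of the set $\mathcal X$ in (1).*

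*Proof.* We may assume that $Q$ and all $P_i$ are nonempty. For $v\in V_i$, put $P_{iv}=\{u\in P_i:A_iu=v\}$, and delete $v$ from $V_i$ if this set is empty. By the assumption on the lists,

$$P_i=\mathrm{conv}\Big(\bigcup_{v\in V_i}P_{iv}\Big).$$

As $Q$ has fixed dimension, its vertices $(\eta^k,\zeta^k)\in\mathbb Q^n\times\mathbb Q^r$ can be listed in polynomial time.

Take a product of simplices with one block $(\mu_{0k})_k$ for the vertices of $Q$, and one block $(\mu_{iv})_{v\in V_i}$ for each $i\in M$. Let $X$ be the set of its points $\mu$ satisfying

$$\sum_{i\in M}\sum_{v\in V_i}\mu_{iv}\,v=\sum_k\mu_{0k}\zeta^k,\qquad\sum_k\mu_{0k}\eta^k\in\mathbb Z^n .$$

Theorem 5.1 applies to $X$. Moreover, $(y,x)\in\mathcal X$ if and only if there are $\mu\in X$ and points $u^{iv}\in P_{iv}$ with

$$y=\sum_k\mu_{0k}\eta^k,\qquad x^i=\sum_{v\in V_i}\mu_{iv}u^{iv}\quad(i\in M).\tag{9}$$

Let $\mathcal R$ be the set of points (9) obtained when $\mu$ ranges over $\mathrm{conv}(X)$. The condition $x^{iv}\in\mu_{iv}P_{iv}$ is expressed linearly by multiplying the right-hand sides in the description of $P_{iv}$ by $\mu_{iv}$. So $\mathcal R$ is a polytope with a compact extended formulation, and it contains $\mathcal X$.

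Conversely, take a point of $\mathcal R$ and write its $\mu$ as a convex combination of points of $X$. Keeping the same $u^{iv}$ in (9) expresses the point as a convex combination of points of $\mathcal X$. Hence $\mathcal R=\mathrm{conv}(\mathcal X)$. $\square$

### 5.3 Knapsack and network design sets

Unbounded variables are handled by the standard argument of Meyer [16].

**Observation 5.1.** *Let $P\subseteq\mathbb R^k$ be a rational polyhedron, and let $X$ be the set of its points that are integral in some specified coordinates. One can compute in polynomial time an integer $R$ such that*

$$\mathrm{conv}(X)=\mathrm{conv}(X\cap[-R,R]^k)+\mathrm{rec}(P).$$

*The equality remains true if $R$ is increased.*

*Proof.* Write $P=\mathrm{conv}(V)+\mathrm{cone}(W)$, where $W$ is integral and all the vectors have polynomially bounded encoding length [21, Theorem 10.2]. Each point of $X$ has the form $v+\sum_j\theta_jw^j$ with $v\in\mathrm{conv}(V)$, $w^j\in W$, $\theta_j\ge0$ and at most $k$ terms. Subtracting $\sum_j\lfloor\theta_j\rfloor w^j$ leaves a point of $X$ in a box of the required size. The reverse inclusion holds because $X+W\subseteq X$. $\square$

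The cone $\mathrm{rec}(P)$ is described by the homogeneous constraints of $P$. So it suffices to formulate the bounded part.

**Corollary 5.3.** *Let $n$ and $r$ be fixed. For rational data with $\mathrm{rank}(A)\le r$ and finite or infinite bounds, the convex hull of*

$$\{(y,x)\in\mathbb Z^n\times\mathbb R^m:Cy+Ax\le b,\ l\le x\le u\}$$

*has a compact extended formulation. In particular, this holds for $\mathcal Y_\ge$ and $\mathcal Y_\le$ with fixed $n$ and arbitrary capacities.*

*Proof.* By Observation 5.1, we may assume that all variables are bounded. Factor $A=A''A'$, where $A'$ has $r$ rows. Apply Theorem 5.2 with $P_i=[l_i,u_i]$ and with $A_i$ the $i$-th column of $A'$. For $Q$, take $\{(y,z):Cy+A''z\le b\}$, intersected with the bounds on $y$ and a sufficiently large box for $z$. $\square$

Integer variables with equal columns can be aggregated, as in Bader et al. [3].

**Corollary 5.4.** *Let $n$ and $r$ be fixed, and let $n'$ be part of the input. For rational data such that $C$ has at most $n$ distinct columns and $\mathrm{rank}(A)\le r$, the convex hull of*

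$$\{(y,x)\in\mathbb Z^{n'}\times\mathbb R^m:Cy+Ax\le b,\ l\le(y,x)\le u\}$$

*has a compact extended formulation.*

*Proof.* Round the finite bounds on $y$ inward to integers. For each class of equal columns, introduce an integer variable equal to the sum of the $y_j$ in that class. Express $Cy$ through these new variables, and make the $y_j$ continuous.

For fixed values of the new variables, the feasible set is the product of an integral polyhedron in $y$ and a polyhedron in $x$. So the convex hull in the variables $(y,x)$ is unchanged. The continuous variables now have a constraint matrix of rank at most $n+r$, apart from their bounds, and Corollary 5.3 applies. $\square$

Finally, consider a digraph and commodities $i\in M$, each with a source, a sink and a rational demand $d_i>0$. Let $P_i$ be the polytope of flows $x^i$ of value $d_i$ from source to sink that carry between $0$ and $d_i$ on every arc. Let $\mathcal A$ be a set of capacitated arcs and $\mathcal T$ a set of facility types. For rational capacities $b_e$ and $c_{et}$, the splittable network design set is

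$$\mathcal N=\Big\{(y,x):y\in\mathbb Z_+^{\mathcal A\times\mathcal T},\ x^i\in P_i\ (i\in M),\ \sum_{i\in M}x^i_e\le b_e+\sum_{t\in\mathcal T}c_{et}y_{et}\ (e\in\mathcal A)\Big\}.$$

**Corollary 5.5.** *If $|\mathcal A|$ and $|\mathcal T|$ are fixed, then $\mathrm{conv}(\mathcal N)$ has a compact extended formulation, for every digraph, any number of commodities and arbitrary demands and capacities.*

*Proof.* By total unimodularity, each vertex of $P_i$ has entries in $\{0,d_i\}$. Let $A_i$ select the arcs of $\mathcal A$, and take $V_i=\{0,d_i\}^{\mathcal A}$. Bound $y$ by Observation 5.1, and apply Theorem 5.2. $\square$

## 6 Conclusion

We have shown that the hull of a continuous knapsack set with a fixed number of integer variables has one polynomial-size formulation that serves for all objectives, whatever the capacities. The same holds with a fixed number of linking rows, and with commodity polytopes whose vertex images are given in lists. Divisibility is not required of the data, but the divisible knapsack set remains the basic building block.

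Some restriction on the integer variables is necessary. Pokutta and Van Vyve [18] give 0-1 knapsack polytopes with $n$ items whose extended formulations all have size $2^{\Omega(\sqrt n)}$. Our theorem does not contain the results of [22], which allow arbitrarily many divisible capacities. Nor does it describe the facets in the original variables.

The degree of our polynomial grows with $n$ and $r$, and we have made no attempt to minimize it. It would be interesting to know whether the size can be reduced to $f(n,r)$ times a fixed polynomial in the input length. A second question is whether the lists $V_i$ can be dispensed with when the $P_i$ are path polytopes and the linking coefficients are arbitrary.
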